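# The Cost of Avoiding Backward Bootstrapping in Off-Policy Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutton et al. (2009) argued for the mean-square projected Bellman error (MSPBE) on the ground that its minimizer is free of backward bootstrapping. Their algorithms, GTD2 and TDC, still bootstrap backward on the way to that minimizer. We determine what it costs to forbid this. We consider finite-horizon problems with separate linear weights for each stage, learned from $T$ independent transitions. A learner is *forward-only* if its weights for a stage ignore the rewards of preceding stages, as those of TD and LSTD do.

Take $n\le T$ bounded orthonormal features, linear rewards with Gaussian noise, and a Gaussian prior on the TD fixpoint. The least forward-only error then has order $\frac1n\sum_i\ln(1+n/(T\sigma_i^2))$, where the $\sigma_i$ are the singular values of the TD matrix. Without the restriction, each term is capped at one. The two errors have the same order if $\gamma^2K\le1$, where $K$ bounds the shift in feature covariance. Whenever $\gamma^2K>1$, there is a chain on which averaged GTD2 and TDC learn the true values from polynomially many samples, while every forward-only learner needs exponentially many.

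For $\gamma^2K>1$ and sample sizes that are superpolynomial or a large polynomial, but subexponential, we also find two exact worst-case constants. The best forward-only MSPBE is $(\gamma^2K-1)^2/(\gamma^2K)$ times the mean-square value of the fixpoint. Vanishing error in the Gaussian model takes $\frac12\log_2(\gamma^2K)$ bits of backward information per feature.

## 1. Motivation

The value of a state is determined by what follows it. A learning method *bootstraps backward* when it also adjusts that value to agree with what came before. The residual-gradient method (Baird 1995) does so, and it can converge to the wrong values as a result. Sutton et al. (2009, Figure 2) showed that the minimizer of the Bellman error can have the same defect, and they used this to motivate the MSPBE.

That argument concerns the limit of learning. The updates of GTD2 and TDC contain the term $-\gamma\phi'(\phi^\top w)$, which moves the weights of the next state in response to errors at the current one. It is natural to ask whether a better algorithm could keep the guarantees of these methods and remove backward bootstrapping altogether. We show that off-policy it cannot, whatever its memory and running time. We also quantify the loss, both for individual problems and in the worst case.

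The closest lower bounds are those of Wang, Foster and Kakade (2021) and Amortila, Jiang and Xie (2020). They amplify errors by moving to states with larger features, and our chain borrows this device. Their bounds concern the value of a start state and hold for all learners, so they do not separate one kind of learner from another. Perdomo et al. (2022) separated fitted value iteration from LSTD, and showed that estimators based on the same moments cannot identify the values when the TD matrix is singular. Amortila et al. (2026) give refined bounds for LSTD in terms of the inverse of that matrix. Our separation occurs with a nonsingular matrix, and LSTD is on the slow side of it. Manek and Kolter (2022) gave examples on which ridge-regularized TD fails, whereas our bounds cover all forward-only methods.

On the positive side, Pires and Szepesvári (2012) and Liu et al. (2015) bounded the residual of the TD equations without assuming that they are well conditioned. Part (a) of our Theorem 3 is a variant of those results. Zhang, Boehmer and Whiteson (2020) reported empirical benefits from residual updates.

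Our proofs adapt ideas from control theory. The innovations identity in Section 4 and the interpolation argument in Section 7 correspond to known limits on causal filtering for nonminimum-phase systems (Seron, Braslavsky & Goodwin 1997). Section 5 is related to the data-rate theorem (Tatikonda & Mitter 2004) and to Bode integrals with side information (Martins, Dahleh & Doyle 2007).

## 2. Linear approximation in stages

We use the sampling model of Sutton et al. (2009). The learner receives $T$ independent transitions $(\phi_k,r_k,\phi'_k)$. The first state of each is drawn from a distribution $d$ and the second from the target policy, with $\phi'=0$ on termination. Values are approximated by $V_\theta(s)=\theta^\top\phi_s$ with $\theta\in\mathbb R^n$, and $\gamma\in(0,1)$ is the discount rate. We call the law of $(\phi,\phi')$ the *design*. Let
$$C=\mathbb E[\phi\phi^\top],\qquad M=\gamma\,\mathbb E[\phi\phi'^\top],\qquad A=C-M,\qquad b=\mathbb E[r\phi].$$
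A TD fixpoint is a solution of $A\theta^*=b$. Writing $\|v\|_C^2=v^\top Cv$, we measure performance by
$$\mathrm{Err}(\theta)=\|\theta-\theta^*\|_C^2,\qquad \mathrm{MSPBE}(\theta)=\|A(\theta-\theta^*)\|_{C^{-1}}^2 .$$
When $V_{\theta^*}$ is the true value function, Err is the mean squared value error under $d$.

A design has *shift* $K$ if $\mathbb E[\phi'\phi'^\top]\preceq KC$. On-policy designs have shift 1. Put
$$\kappa=\gamma\sqrt K .$$
By the Cauchy–Schwarz inequality, $\|C^{-1/2}MC^{-1/2}\|\le\kappa$. If $\kappa>1$, then any matrix $N$ with $\|N\|\le\kappa$ satisfies
$$\|(\kappa^2I-N)z\|^2-\kappa^2\|(I-N)z\|^2=(\kappa^2-1)\big(\kappa^2\|z\|^2-\|Nz\|^2\big)\ge0. \tag{1}$$

A design is *staged* if the weights are divided into blocks $1,2,\dots$ and each transition belongs to a stage $h$, with $\phi$ supported on block $h$ and $\phi'$ on blocks below $h$. Stages are thus numbered from the end of the episode. Every finite-horizon problem with separate weights for each time step is staged.

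A staged design is *standard* if $C=I$, its shift is $K$, and $\|\phi\|^2,\|\phi'\|^2\le c_0n$. In that case $M$ is strictly block lower triangular, so $\det A=1$. The singular values $\sigma_i$ of $A$ have product 1 and are at most $1+\kappa$. Hence
$$\#\{i:\sigma_i\le\sigma\}\le\frac{n\ln(1+\kappa)}{\ln(1/\sigma)}\qquad(0<\sigma<1). \tag{2}$$

The *Gaussian problem* on a standard design draws $\theta^*\sim\mathcal N(0,I/n)$ and has rewards $\phi^\top A\theta^*$ plus independent $\mathcal N(0,1)$ noise. Its TD fixpoint is $\theta^*$. The *risk* of a learner is the expectation of Err over $\theta^*$, the sample and the learner's random seed. Always answering zero has risk 1.

Unless stated otherwise, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\gamma$, $K$ and $c_0$.

## 3. Forward-only learning

A learner is any measurable map from the sample and an independent seed to a vector $\hat\theta$. It is *forward-only* on a staged design if, for every $h$, block $h$ of $\hat\theta$ does not depend on the rewards of stages above $h$. That block may depend in any way on the seed, on all the feature vectors, and on the remaining rewards.

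Conventional TD is forward-only. A transition of stage $h$ changes only block $h$, using its own reward and blocks up to $h$. LSTD is forward-only because its equations are block triangular. The property also holds for fitted value iteration and target networks. It survives ridge penalties on these methods, clipping of individual weights, and any reweighting of transitions computed from the features. The residual-gradient method, GTD2 and TDC do not have it.

To measure partial departures, we say that a learner *uses $B$ nats of backward information* if it returns the answer of one of at most $e^B$ forward-only learners. It may choose among them after seeing the whole sample. Tuning a step size or a stopping time over a finite grid is an example.

Our main example is the following *chain*, defined for $\kappa>1$. The distribution $d$ is uniform on states $s_1,\dots,s_n$, and $s_t$ has as its feature vector $\sqrt n$ times the $t$th coordinate vector. For $t<n$ there is a further state $s_t^+$, whose features are $\sqrt K$ times those of $s_t$. Both states of stage $t>1$ move to $s_{t-1}^+$, and those of stage 1 terminate. Rewards are $(\phi-\gamma\phi')^\top\theta^*$ plus $\mathcal N(0,1)$ noise, so the true value function is exactly $V_{\theta^*}$. The design is standard with $c_0=K$, and
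$$(Az)_t=z_t-\kappa z_{t-1}\qquad(z_0=0).$$
On sampled states the mean reward is $\phi^\top A\theta^*$, as in the Gaussian problem.

In the *leaky chain*, $s_n$ moves on with probability $p$ and otherwise terminates. This changes the last row of $A$ to $z_n-p\kappa z_{n-1}$.

In both chains every eigenvalue of $A$ is 1, so conventional TD is stable. Rows $2,\dots,n-1$ of $A$ have a tridiagonal Gram matrix with $1+\kappa^2$ on the diagonal and $-\kappa$ beside it. This matrix is at least $(\kappa-1)^2I$, so at most two singular values of $A$ lie below $\kappa-1$. For the plain chain, the vector $z_t=\kappa^{t}$ shows that
$$\min_i\sigma_i\le\kappa^{-(n-1)}. \tag{3}$$

## 4. Proof of the risk formulas

In this section and the next, learners may know the design. Let
$$\varepsilon^2=\frac nT,\qquad \Lambda=\frac12\sum_i\ln\Big(1+\frac{\varepsilon^2}{\sigma_i^2}\Big)=\frac12\ln\det(AA^\top+\varepsilon^2I),$$
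where the last equality uses $\det A=1$.

**Theorem 1** (Risk with and without backward bootstrapping). *Consider the Gaussian problem on any standard design, with $T\ge n$.*

*(a) The least risk of a forward-only learner is $\Theta(\Lambda/n)$.*

*(b) The least risk of any learner is $\Theta\big(\frac1n\sum_i\min\{1,\varepsilon^2/\sigma_i^2\}\big)$.*

*(c) If $\kappa\le1$, these two risks are within a constant factor of each other.*

An unrestricted learner can give up on a poorly determined direction at a cost of $1/n$. A forward-only learner cannot confine the damage in this way. By (3), a single singular value of the chain keeps its risk bounded away from zero until $T$ is exponential in $n$.

*Proof.* Write $x=\sqrt n\,\theta^*\sim\mathcal N(0,I)$ and $\hat x=\sqrt n\,\hat\theta$, so the risk is $\mathbb E\|\hat x-x\|^2/n$. Subscripts $h$ denote blocks.

We first consider an idealized observation $y=Ax+\zeta$, where $\zeta\sim\mathcal N(0,\Gamma)$ is independent of $x$ and $\Gamma\succ0$ is block diagonal. Then
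$$y_h=x_h+\big(\zeta_h-(Mx)_h\big).$$
Both $y_{<h}$ and the term in parentheses are functions of $(x_{<h},\zeta)$. Given $y_{<h}$, the block $x_h$ is therefore still standard Gaussian and independent of that term. Let $S_h$ be the conditional covariance of the term. Then
$$\operatorname{Cov}(y_h\mid y_{<h})=I+S_h,\qquad P_h:=\operatorname{Cov}(x_h\mid y_{\le h})=S_h(I+S_h)^{-1}.$$
Factoring the covariance of $y$ by successive conditioning gives
$$\sum_h\ln\det(I+S_h)=\ln\det(AA^\top+\Gamma).$$
For $\nu\ge0$ we have $\nu/(1+\nu)\le\ln(1+\nu)\le\nu$. If $\Gamma\preceq I$, then also $S_h\preceq(1+\kappa^2)I$. Hence
$$\frac{\ln\det(AA^\top+\Gamma)}{2+\kappa^2}\le\sum_h\operatorname{tr}P_h\le\ln\det(AA^\top+\Gamma), \tag{4}$$
where only the first inequality requires $\Gamma\preceq I$.

For the upper bounds, take $y=(\sqrt n/T)\sum_kr_k\phi_k$. Block $y_h$ involves only rewards of stage $h$. The error $\zeta=y-Ax$ has mean zero given $x$. Since $\mathbb E[r^2\mid\phi]\le c_1:=1+(1+\kappa)^2c_0$,
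$$\mathbb E[\zeta\zeta^\top]\preceq\varepsilon^2\,\mathbb E[r^2\phi\phi^\top]\preceq c_1\varepsilon^2I. \tag{5}$$
A linear function of $y$ therefore has no greater risk than it has in the idealized model with $\Gamma=c_1\varepsilon^2I$.

In that model, $\hat x_h=\mathbb E[x_h\mid y_{\le h}]$ is linear and forward-only. By (4), its squared error is at most $\sum_i\ln(1+c_1\varepsilon^2/\sigma_i^2)\le2c_1\Lambda$. The linear estimate $\mathbb E[x\mid y]$ has squared error $\sum_i(1+\sigma_i^2/(c_1\varepsilon^2))^{-1}$. These are the upper bounds in (a) and (b).

If $\kappa\le1$, then $A+A^\top\succeq0$, so $(A+\varepsilon I)^\top(A+\varepsilon I)\succeq A^\top A+\varepsilon^2I$. The forward-only estimate $(A+\varepsilon I)^{-1}y$ has error $(A+\varepsilon I)^{-1}(\zeta-\varepsilon x)$. Its mean square is at most $(1+c_1)\sum_i\varepsilon^2/(\sigma_i^2+\varepsilon^2)$. Together with (b), this gives (c).

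For the lower bounds, fix $a>0$. Form a matrix $X$ from the $T$ rows $\phi_k^\top/\sqrt n$ and the $n$ rows of $(\sqrt a/\varepsilon)I$. Attach a fictitious reward to each added row, belonging to the stage of its coordinate, so that the whole reward vector is
$$r=XAx+\text{standard Gaussian noise}.$$
A learner is free to ignore the added rewards. The matrix $Y=X^\top X$ is block diagonal, with $Y\succeq(a/\varepsilon^2)I$ and $\mathbb EY=((1+a)/\varepsilon^2)I$.

Let $Z=(AA^\top)^{-1}$. The function
$$\ln\det(AA^\top+Y^{-1})=\ln\det(Y+Z)-\ln\det Y$$
is convex in $Y$ (Diggavi & Cover 2001). Indeed, its second derivative in a symmetric direction $H$ is $\operatorname{tr}[(Y^{-1}H)^2]-\operatorname{tr}[((Y+Z)^{-1}H)^2]$, which is nonnegative because $(Y+Z)^{-1}\preceq Y^{-1}$. Jensen's inequality gives
$$\mathbb E\ln\det(AA^\top+Y^{-1})\ge\sum_i\ln\Big(1+\frac{\varepsilon^2}{(1+a)\sigma_i^2}\Big)\ge\frac{2\Lambda}{1+a}. \tag{6}$$

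Now take $a=1$ and condition on the features. Block $h$ of $Y^{-1}X^\top r$ is a sufficient statistic for the rewards of stage $h$. This vector follows the idealized model with $\Gamma=Y^{-1}\preceq I$. A forward-only learner thus has squared error at least $\sum_h\operatorname{tr}P_h$, and (4) and (6) complete (a).

An arbitrary learner has squared error at least $\mathbb E\operatorname{tr}(I+A^\top YA)^{-1}$. By convexity this is at least $\sum_i(1+2\sigma_i^2/\varepsilon^2)^{-1}$, which completes (b). □

## 5. Proof of the information bound

The same quantity $\Lambda$ measures how much backward bootstrapping is needed to learn.

**Theorem 2** (Backward information). *Consider Gaussian problems on a sequence of standard designs with fixed $\gamma,K,c_0$, where $n\to\infty$ and $T/n\to\infty$.*

*(a) Learners whose risk tends to zero must use at least $\Lambda-o(n)$ nats of backward information.*

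*(b) There are learners that use at most $\Lambda+o(n)$ nats and whose risk tends to zero.*

*(c) If $\kappa>1$, then $\Lambda\le n\ln\kappa+o(n)$. Equality holds for the chain when $\ln T=o(n)$.*

*Proof.* For (a), use the matrix $X$ above with $a=\varepsilon$, and condition on the features and the seed. The reward vector $r\in\mathbb R^{T+n}$ has a centered Gaussian density $f_1$ with covariance $\Sigma_1=I+XAA^\top X^\top$. Let $f_0$ be the centered Gaussian density with covariance $\Sigma_0=I+XX^\top$.

For each forward-only candidate $\hat x^{(j)}$, consider the map
$$r\mapsto r+XM\hat x^{(j)}(r).$$
It shifts the rewards of each stage by a function of the rewards of lower stages, so it preserves Lebesgue measure. Let $\tilde r=r+XM\hat x$, where $\hat x$ is the selected candidate. Summing over candidates gives $\mathbb E[f_0(\tilde r)/f_1(r)]\le e^B$. Apply Jensen's inequality to the logarithm and remove the conditioning:
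$$2B\ge\mathbb E\ln\frac{\det\Sigma_1}{\det\Sigma_0}+(T+n)-\mathbb E\|\Sigma_0^{-1/2}\tilde r\|^2. \tag{7}$$

Since $A+M=I$, we have $\tilde r=\tilde r_0+XM(\hat x-x)$ with $\tilde r_0\sim\mathcal N(0,\Sigma_0)$. The vector $\Sigma_0^{-1/2}XM(\hat x-x)$ has norm at most $\kappa\|\hat x-x\|$ and lies in the $n$-dimensional column space of $X$. The projection of $\Sigma_0^{-1/2}\tilde r_0$ on that space has mean square $n$. If the risk is $\Delta$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\Sigma_0^{-1/2}\tilde r\|^2\le T+n+2\kappa n\sqrt\Delta+\kappa^2n\Delta .$$
Also,
$$\frac{\det\Sigma_1}{\det\Sigma_0}=\frac{\det(AA^\top+Y^{-1})}{\det(I+Y^{-1})},\qquad Y^{-1}\preceq\varepsilon I .$$
Substituting these facts and (6) in (7) yields
$$B\ge\frac{\Lambda}{1+\varepsilon}-n\Big(\frac\varepsilon2+\kappa\sqrt\Delta+\frac{\kappa^2\Delta}2\Big).$$
As $\Lambda=O(n)$ and $\varepsilon\to0$, this proves (a).

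For (b), let $y$ be as in (5), and let $v_i$ be the right singular vectors of $A$. By (5), $g_i=v_i^\top A^{-1}y$ differs from $v_i^\top x$ by at most $c_1\varepsilon^2/\sigma_i^2$ in mean square. Put
$$m=\ln(1/\varepsilon),\qquad J=\{i:\sigma_i\le m\varepsilon\},\qquad q=|J|.$$
By (2), $q=O(n/m)$. For $i\in J$ let $\ell_i=m\varepsilon/\sigma_i\ge1$. The candidates are zero and the estimates
$$A^{-1}y-\sum_{i\in J}j_iv_i,\qquad j\in\mathbb Z^J,\quad\sum_{i\in J}(j_i/\ell_i)^2\le n .$$
Each is forward-only, because $A^{-1}$ is block lower triangular.

If $q=0$ there are two candidates. Otherwise, the unit cubes centered at the allowed $j$ lie in the same ellipsoid enlarged by a factor of two. Their number is thus at most $(8\pi en/q)^{q/2}\prod_i\ell_i$. The logarithm of this bound is at most
$$\Lambda+q\ln m+\frac q2\ln\frac{8\pi en}q=\Lambda+o(n).$$

The learner rounds each $g_i$, $i\in J$, to the nearest integer $j_i$. It selects the corresponding candidate if $j$ is allowed, and zero otherwise. Since $\mathbb E(j_i/\ell_i)^2=O(1)$, the second case has probability $O(q/n)=O(1/m)$. By the Cauchy–Schwarz inequality it contributes $O(m^{-1/2})$ to the risk. In the first case, each direction in $J$ has error at most $|v_i^\top x|+\frac12$, and these contribute $O(q/n)$ in all. The other directions contribute $O(m^{-2})$. The risk therefore tends to zero.

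For (c), let $W=\kappa I-M/\kappa$. Inequality (1) with $N=M^\top$ gives $AA^\top\preceq WW^\top$. We have $\det W=\kappa^n$ and $WW^\top\succeq(\kappa-1)^2I$, so
$$\Lambda\le n\ln\kappa+\frac{n\varepsilon^2}{2(\kappa-1)^2}.$$
For the chain, (3) gives $\Lambda\ge(n-1)\ln\kappa-\ln(1/\varepsilon)$. □

## 6. Proof of the bounds for GTD2 and TDC

We now show that the gradient methods escape these lower bounds without knowing the design. With $\delta_k=r_k+\gamma\theta_k^\top\phi'_k-\theta_k^\top\phi_k$, their updates are
$$\begin{aligned}
w_{k+1}&=w_k+\beta(\delta_k-\phi_k^\top w_k)\phi_k,\\
\theta_{k+1}&=\theta_k+\alpha(\phi_k-\gamma\phi'_k)\phi_k^\top w_k&&\text{(GTD2)},\\
\theta_{k+1}&=\theta_k+\alpha\delta_k\phi_k-\alpha\gamma\phi'_k\phi_k^\top w_k&&\text{(TDC)}.
\end{aligned}$$

Say that a problem with shift $K$ has *scale* $L$ if $C\succeq I$, it has a TD fixpoint $\theta^*$, and
$$\mathbb E\big[\|\phi\|^2(\|\phi\|^2+\|\phi'\|^2)\big]\le L^2,\qquad\mathbb E\big[r^2\|\phi\|^2\big]\le L^2R^2,$$
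where $R^2=1+\|\theta^*\|_C^2$. The design need not be staged. The Gaussian problems and both chains have scale $O(n)$, uniformly in $\theta^*$.

We take $T\ge L^3$, $\alpha=1/(LT^{2/3})$, and $\beta=\eta\alpha$ with $\eta=2\kappa$. All weights start at zero. A bar denotes the average over $k=0,\dots,T-1$.

**Theorem 3** (Averaged GTD2 and TDC). *Both algorithms satisfy the following.*

*(a) On every problem of scale $L$, $\ \mathbb E\,\mathrm{MSPBE}(\bar\theta)=O(R^2LT^{-1/3})$.*

*(b) Fix a design with $C=I$ for which $A$ has $q$ singular values below some $\sigma\in(0,1]$. Draw a problem of scale $L$ on this design at random, with $\mathbb E[\theta^*\theta^{*\top}]\preceq O(1/n)I$. Then*
$$\mathbb E\,\mathrm{Err}(\bar\theta)=O\big(q/n+LT^{-1/3}/\sigma^2\big).$$

*In particular, for large $n$ and $T\ge n^6$, the risk in the Gaussian problem is $O(1/\ln T)$ on every standard design and $O(1/n)$ on the chain.*

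*Proof.* We begin with a general recursion
$$z_{k+1}=z_k+\alpha(G_kz_k+\xi_k).$$
Suppose that the pairs $(G_k,\xi_k)$ are i.i.d., with $\mathbb E\xi_k=0$, $\mathbb E\|G_k\|^2=O(L^2)$ and $\mathbb E\|\xi_k\|^2=O(L^2R^2)$. Suppose also that $\|z_0\|=O(R)$ and that $Q(z)=-z^\top Gz$ is nonnegative, where $G=\mathbb EG_k$. Then
$$\mathbb E\|z_{k+1}\|^2\le\mathbb E\|z_k\|^2-2\alpha\,\mathbb EQ(z_k)+O(T^{-4/3})\big(R^2+\mathbb E\|z_k\|^2\big).$$
Dropping the $Q$ term gives $\mathbb E\|z_k\|^2=O(R^2)$ for $k\le T$. Summing the inequality and using the convexity of $Q$ then gives
$$\mathbb EQ(\bar z)=O(R^2LT^{-1/3}). \tag{8}$$

Moreover $\|I+\alpha G\|^2\le1+O(T^{-4/3})$, so the first $T$ powers of $I+\alpha G$ are bounded. The terms $(G_k-G)z_k+\xi_k$ are martingale differences with second moment $O(L^2R^2)$. Unrolling the recursion gives
$$\mathbb E\|\bar z-Fz_0\|^2=O(R^2T^{-1/3}), \tag{9}$$
where $F=\frac1T\sum_{k<T}(I+\alpha G)^k$ has norm $O(1)$.

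To apply this, let $\tau=0$ for GTD2 and $\tau=1/\eta$ for TDC, and put $u_k=\theta_k-\tau w_k-\theta^*$. In both cases
$$u_{k+1}=u_k+\alpha(\phi_k-\gamma\phi'_k)\phi_k^\top w_k .$$
The vector $z=(u,w/\sqrt\eta)$ follows the general recursion with
$$Gz=\big(A^\top w,\ -\sqrt\eta\,(Au+(C+\tau A)w)\big),\qquad\xi_k=(0,\sqrt\eta\,\delta_k^*\phi_k),$$
where $\delta^*_k$ is the TD error at $\theta^*$. The moment conditions follow from the definition of scale. Since $w^\top Aw\ge(1-\kappa)\|w\|_C^2$,
$$Q(z)=w^\top(C+\tau A)w\ge\tfrac12\|w\|_C^2 .$$

Summing the updates of $w$ gives
$$A(\bar\theta-\theta^*)=-C\bar w-\frac{w_T}{\beta T}+\bar\mu,$$
where $\bar\mu$ is an average of martingale differences with $\mathbb E\|\bar\mu\|^2=O(L^2R^2/T)$. Take squared $C^{-1}$-norms, and bound the first term by (8). The other two are $O(R^2L^2T^{-2/3})$ because $C^{-1}\preceq I$. As $T\ge L^3$, this proves (a).

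For (b), let $\Pi$ project on the right singular vectors of the $q$ small singular values. Then
$$\mathrm{Err}(\bar\theta)\le\|\Pi(\bar\theta-\theta^*)\|^2+\mathrm{MSPBE}(\bar\theta)/\sigma^2 .$$
By (9), $\bar\theta-\theta^*$ is within $O(R^2T^{-1/3})$ in mean square of $F'\theta^*$, for a matrix $F'$ that has norm $O(1)$ and does not depend on the rewards. The matrix $\Pi F'$ has rank at most $q$, so $\mathbb E\|\Pi F'\theta^*\|^2=O(q/n)$. Since $\mathbb ER^2=O(1)$, (b) follows.

For the last assertions, take $\sigma=T^{-1/24}$ and use (2). On the chain take $\sigma=\min\{1,\kappa-1\}$, for which $q\le2$. □

## 7. Proof of the exact floor on the MSPBE

Theorem 3 shows that the MSPBE can be driven to zero at a rate that does not depend on the conditioning of $A$. We now find exactly how close a forward-only learner can come. The best one is the penalized TD method of Diddigi, Kamanchi and Bhatnagar (2020), with a particular penalty:
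$$\theta_{k+1}=\theta_k+\alpha\big(\delta_k-(\kappa^2-1)\phi_k^\top\theta_k\big)\phi_k. \tag{10}$$
It is forward-only on every staged design, for the same reason as conventional TD.

**Theorem 4** (Exact floor). *Let $\kappa>1$.*

*(a) There is a distribution over $(p,\theta^*)$ for the leaky chain, with $\mathbb E\|\theta^*\|_C^2=1$, under which every forward-only learner satisfies*
$$\mathbb E\,\mathrm{Err}(\hat\theta)\ge1-\frac{\ln T}{2n\ln\kappa}-O\Big(\frac1n\Big),\qquad
\mathbb E\,\mathrm{MSPBE}(\hat\theta)\ge\Big(\kappa-\frac1\kappa\Big)^2-O\Big(\frac{\ln(nT)}n\Big).$$
*The learner may know this distribution, but not the draw from it. Under the same distribution, averaged GTD2 and TDC have both expected errors $O(1/n)$ for large $n$ and $T\ge n^6$.*

*(b) On every problem of scale $L$, with $\alpha$ and $T$ as in Section 6, the iteration (10) satisfies*
$$\sqrt{\mathbb E\,\mathrm{MSPBE}(\bar\theta)}\le\Big(\kappa-\frac1\kappa\Big)\|\theta^*\|_C+O\big(R\sqrt L\,T^{-1/6}\big).$$

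Thus a forward-only learner needs $\Omega(\kappa^n)$ samples just to halve the value error of answering zero. For the MSPBE, suppose that $T/n^3\to\infty$ and $\ln T=o(n)$. Consider guarantees of the form
$$\mathbb E\,\mathrm{MSPBE}\le c\|\theta^*\|_C^2+o(1),$$
uniform over the staged problems with the same scale $L=O(n)$ as the chain. The infimum of the achievable $c$ is exactly $(\kappa-1/\kappa)^2$ for forward-only learners. By Theorem 3 it is zero for GTD2 and TDC.

*Proof.* For (a), draw $p$ uniformly from $[0,1]$. Independently draw $x_n\sim\mathcal N(0,1)$ and i.i.d. variables $\omega_2,\dots,\omega_n\sim\mathcal N(0,\kappa^2-1)$. Set
$$x_{t-1}=(x_t-\omega_t)/\kappa,\qquad\theta^*=x/\sqrt n .$$
Then $\mathbb E[x_sx_t]=\kappa^{-|s-t|}$, so $\mathbb E\|\theta^*\|^2=1$ and $\mathbb E[xx^\top]\preceq\frac{\kappa+1}{\kappa-1}I$. The claim about GTD2 and TDC follows from Theorem 3, applied for each $p$ with $q\le2$.

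Fix $t<n$. Let $\mathcal F_t$ be generated by the seed, all the features, the rewards of stages up to $t$, and $\omega_2,\dots,\omega_t$. For a forward-only learner, the first $t$ coordinates of $\hat x=\sqrt n\,\hat\theta$ are $\mathcal F_t$-measurable.

The mean rewards at $s_2,\dots,s_t$ are $\omega_2,\dots,\omega_t$, and these are independent of $x_t$. The mean reward at $s_1$ is $x_1$, which equals $\kappa^{-(t-1)}x_t$ plus a linear function of $\omega_2,\dots,\omega_t$. It is observed at most $T$ times with unit noise. Therefore
$$\operatorname{Var}(x_t\mid\mathcal F_t)\ge\nu_t:=\frac1{1+T\kappa^{-2(t-1)}}. \tag{11}$$
Since $1-\nu_t\le\min\{1,T\kappa^{-2(t-1)}\}$,
$$\sum_t(1-\nu_t)\le\frac{\ln T}{2\ln\kappa}+O(1). \tag{12}$$
With $e=\hat x-x$ we have $\mathbb Ee_t^2\ge\nu_t$. This proves the bound on Err.

Next put $g=Ae$ and $S=\mathbb E\|g\|^2=n\,\mathbb E\,\mathrm{MSPBE}(\hat\theta)$. We may assume that $S\le\kappa^2n$, since otherwise the bound already holds.

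The leak prevents the learner from obtaining small residuals with enormous weights. Given the sample, the seed and $x$, the vector $e$ is fixed. The parameter $p$ then has a $\mathrm{Beta}(i+1,j+1)$ law, where $i$ and $j$ count the two outcomes at $s_n$. Its variance is
$$\frac{(i+1)(j+1)}{(i+j+2)^2(i+j+3)}\ge\frac1{3(T+2)^2}.$$
Because $g_n=e_n-p\kappa e_{n-1}$ and $\mathbb Eg_n^2\le\kappa^2n$, it follows that $\mathbb Ee_{n-1}^2\le3n(T+2)^2$.

For $m<n$, solving $g_t=e_t-\kappa e_{t-1}$ downward gives
$$e_m=\kappa^{-(n-1-m)}e_{n-1}-\sum_{t=m+1}^{n-1}\kappa^{-(t-m)}g_t .$$
Choose $m=n-O(\ln(nT))$ so that the first term has mean square at most $1/(n(\kappa^2-1))$. If no such $m\ge2$ exists, the claimed bound is vacuous. Let $S'=\sum_{t>m}\mathbb Eg_t^2$. Since $\sum_{j\ge1}\kappa^{-2j}=1/(\kappa^2-1)$, the Cauchy–Schwarz inequality gives
$$(\kappa^2-1)\,\mathbb Ee_m^2\le\big(\sqrt{S'}+n^{-1/2}\big)^2\le S'+2\kappa+1. \tag{13}$$

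Now sum the identity
$$g_t^2=(\kappa e_t-e_{t-1})^2+(\kappa^2-1)(e_{t-1}^2-e_t^2)$$
over $t\le m$, with $e_0=0$, and add $S'$. By (13),
$$S\ge\sum_{t=2}^m\mathbb E(\kappa e_t-e_{t-1})^2-2\kappa-1 .$$
We have $\kappa x_t-x_{t-1}=(\kappa-1/\kappa)x_t+\omega_t/\kappa$. Hence $\kappa e_t-e_{t-1}$ is an $\mathcal F_t$-measurable variable minus $(\kappa-1/\kappa)x_t$. By (11), its mean square is at least $(\kappa-1/\kappa)^2\nu_t$. Summing with (12) completes (a).

For (b), let $N=C^{-1/2}MC^{-1/2}$ and $U=(I-N)(\kappa^2I-N)^{-1}$. By (1), $\|U\|\le1/\kappa$. The fixpoint of (10) is $\theta^\circ=(\kappa^2C-M)^{-1}b$, and it satisfies $C^{1/2}\theta^\circ=UC^{1/2}\theta^*$. Because $(I-N)(U-I)=-(\kappa^2-1)U$,
$$\sqrt{\mathrm{MSPBE}(\theta^\circ)}=(\kappa^2-1)\|UC^{1/2}\theta^*\|\le(\kappa-1/\kappa)\|\theta^*\|_C .$$

The vector $z_k=\theta_k-\theta^\circ$ follows the general recursion of Section 6, with
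$$G_k=-\phi_k(\kappa^2\phi_k-\gamma\phi'_k)^\top,\qquad\xi_k=r_k\phi_k+G_k\theta^\circ .$$
The moment conditions hold because $\|\theta^\circ\|\le R$, and $Q(z)\ge\kappa(\kappa-1)\|z\|_C^2$. By (8), $\mathbb E\|\bar z\|_C^2=O(R^2LT^{-1/3})$. Since $\|A\bar z\|_{C^{-1}}\le(1+\kappa)\|\bar z\|_C$, the triangle inequality gives (b). □

## 8. Examples

The effect is large at moderate sizes. Take $\gamma=0.99$, $K=2$, $n=1000$ and $T=10^{12}$. Summing (11) shows that every forward-only learner on the leaky chain retains at least 95% of the value error of answering zero. For these values of $\gamma$ and $K$, the asymptotic MSPBE floor is about $0.47$ times the mean-square value. The backward information needed in Theorem 2 is about half a bit per feature.

The chain never samples the states $s_t^+$, but the separation does not depend on this. Fix $\rho>K^2$ and use the countable set of states $(t,\ell)$, $\ell\ge0$, with $d(t,\ell)\propto\rho^{-\ell}$. Give $(t,\ell)$ the features of $s_t$ multiplied by $a_\ell=a_0K^{\ell/2}$, where $a_0$ is chosen so that $\mathbb Ea_\ell^2=1$. Let the target policy move to $(t-1,\ell+1)$, terminating as before. Use the same formula for the rewards, with the noise multiplied by $a_\ell$.

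A sampled transition is now a transition of the original chain times an independent factor $a_\ell$. A learner could generate that factor itself, and both error measures are unchanged, so the lower bounds of Theorem 4 carry over. Since $\mathbb Ea_\ell^4<\infty$, the scale is still $O(n)$. The bounds for GTD2 and TDC therefore carry over as well, with constants that depend on $\rho$.

In this version every state has positive probability, and the target transition matrix $P$ satisfies $P^\top d\le\rho d$. Consider a behavior policy that follows the target with probability $1/\rho$. Otherwise, and after termination, it restarts from the distribution proportional to $d-P^\top d/\rho$. Then $d$ is stationary for this behavior. The values $\gamma=0.99$, $K=1.05$ and $\rho=10/9$ satisfy all the conditions. The exponential separation thus occurs even when $d$ comes from a behavior that agrees with the target 90% of the time.

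## 9. Conclusion

A solution that is free of backward bootstrapping may be learnable from polynomially many samples only by methods that use it. In the Gaussian problem on a standard design, the quantity $\Lambda$ determines both the risk of the best forward-only learner and the backward information needed to remove that risk. Backward bootstrapping gains at most a constant factor there when $\gamma^2K\le1$. Above this threshold, GTD2 and TDC can be exponentially more sample-efficient than every forward-only method, including LSTD. At subexponential sample sizes, no forward-only method improves asymptotically on the worst-case MSPBE of penalized TD.

The lower bounds concern independent transitions and separate weights for each stage, and the polynomial sample bounds for GTD2 and TDC have not been optimized. Finding a counterpart of $\Lambda$ for features shared across stages remains open.
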